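# An Elementary Proof of the Convergence Rate for the Group-Specific Recommender System

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi, Qu, Wang and Shen (2017) derived a Hellinger convergence rate, with an exponential tail bound, for the penalized likelihood estimator in a latent factor model with group effects. Their proof relies on bracketing entropy and a general large deviation theorem. We obtain the same rate by applying Markov's inequality to an explicit product on each cell of one grid. The setting is a correctly specified model with bounded factors, a Lipschitz square-root density, a small penalty, and independent ratings at uniformly sampled positions. The proof is self-contained and uses no empirical process theory. Its constants are explicit and do not depend on the numbers of users, items, groups or latent factors.

*Key words:* Collaborative filtering; Hellinger affinity; Latent factor model; Penalized likelihood.

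## 1 Introduction

A recommender system predicts a large matrix of ratings from a small fraction of its entries. To share information among similar users and items, Bi et al. (2017) add group effects to the usual latent factors. Their main theorem concerns $n$ users, $m$ items, $K$ bounded latent factors and $|\Omega|$ observed ratings. For a Lipschitz square-root density and a small penalty, it bounds the Hellinger error of the penalized likelihood estimator by

$$
\epsilon_{|\Omega|}\asymp\left\{\frac{(n+m)K}{|\Omega|}\log\frac{|\Omega|}{\sqrt{nmK}}\right\}^{1/2},
$$

except with probability $7\exp(-c|\Omega|\epsilon_{|\Omega|}^2)$. Their proof compares the Hellinger and Euclidean metrics, passes to bracketing entropy through Ossiander (1987), solves an entropy integral inequality, and applies Shen (1998). The probabilistic work lies in this last reference, which rests on chaining.

Shorter arguments are known for related problems. Wald (1949) proves consistency by dominating the likelihood on finitely many small neighborhoods of wrong parameter values. Markov's inequality for the square root of a likelihood ratio gives an exponential bound against one alternative (Chernoff, 1952; Wong and Shen, 1995; Birgé, 2006). Summing such bounds handles estimators restricted to a countable set (Barron and Cover, 1991), and Soni et al. (2014) take this approach to matrix completion with discretized factors. However, the estimator of Bi et al. is not discretized.

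For continuous parameters, the shortest general argument known to us uses brackets at a single scale; see, for example, Ge et al. (2023, Section 3). One constructs upper brackets for the densities and estimates their $L_1$ error. One then bounds the likelihood ratio of every bracket. Finally, one converts the resulting affinity bound for an unnormalized bracket into a distance bound for the estimator.

Our proof is closest to this argument and to Wald's, and we claim no novelty for the devices just listed. The simplification comes from two choices. First, we bound the square root of the density and never square the bound. Its expectation is then linear in the approximation error, so no $L_1$ or $L_2$ bracket estimate is needed. Second, following Wald, we anchor each bound at a parameter already far from the truth. This removes the conversion step, as well as any need for a triangle inequality or continuity estimate for the Hellinger metric. One expectation remains to be computed.

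Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The Appendix contains all proofs.

## 2 Background and Model Framework

### 2.1 The Group-Specific Model

User $u\in\{1,\dots,n\}$ belongs to group $v_u\in\{1,\dots,N\}$, and item $i\in\{1,\dots,m\}$ belongs to group $j_i\in\{1,\dots,M\}$, where $N\le n$ and $M\le m$. The rating $r_{ui}$ has density $f(r\mid\theta_{ui})$ with respect to a measure $\nu$, where

$$
\theta_{ui}=(\mathbf p_u+\mathbf s_{v_u})'(\mathbf q_i+\mathbf t_{j_i}),\qquad \mathbf p_u,\mathbf q_i,\mathbf s_v,\mathbf t_j\in\mathbb R^K .
$$

The vector $\gamma$ collects all these factors. We write $f_{ui}(r,\gamma)=f(r\mid\theta_{ui})$ and $d=(n+m)K$. For a penalty function $D\ge0$ and numbers $L,k>0$, the parameter space is

$$
\mathcal S(k)=\{\tilde\gamma:\ \|\tilde\gamma\|_\infty\le L,\ D(\tilde\gamma)\le k^2\}.
$$

Let $\mathcal S_\Theta(k)$ be the set of all values $\tilde\theta_{ui}$ arising from $\tilde\gamma\in\mathcal S(k)$. From now on $\gamma$ denotes the true parameter, which is assumed to lie in $\mathcal S(k)$.

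### 2.2 Penalized Likelihood

Let $\Omega$ be the collection of observed pairs. For $\lambda\ge0$, the loss is

$$
\mathcal L(\tilde\gamma)=-\sum_{(u,i)\in\Omega}\log f_{ui}(r_{ui},\tilde\gamma)+\lambda D(\tilde\gamma).
$$

We let $\hat\gamma$ be a minimizer of $\mathcal L$ over $\mathcal S(k)$, or more generally any point of $\mathcal S(k)$ with $\mathcal L(\hat\gamma)\le\mathcal L(\gamma)$. Outer probability is denoted by $P^*$, so $\hat\gamma$ need not be measurable.

## 3 Theory

We begin with the conditions on the density and on the observed positions.

**Assumption 1.** There are a measurable function $G\ge0$ and a constant $\bar G$ such that

$$
|f^{1/2}(r\mid\theta)-f^{1/2}(r\mid\tilde\theta)|\le G(r)\,|\theta-\tilde\theta|\qquad\text{for all } r \text{ and all }\theta,\tilde\theta\in\mathcal S_\Theta(k),
$$

and $\int G(r)f_{ui}^{1/2}(r,\gamma)\,d\nu(r)\le\bar G$ for all $(u,i)$.

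By the Cauchy–Schwarz inequality, the integral condition follows from $\int G^2d\nu\le\bar G^2$, which is the bound used in the proofs of Bi et al. It also follows from $EG^2(r_{ui})\le\bar G^2$ when $\nu$ is a probability measure.

**Assumption 2.** The sample size $|\Omega|\ge1$ is fixed. Given $\Omega$, the ratings are independent with densities $f_{ui}(\cdot,\gamma)$. One of the following holds:

(a) The pairs in $\Omega$ are drawn independently, and $(\pi_{ui})$ is the average of their distributions. A repeated pair receives a new rating and is counted again in sums and products.

(b) $\Omega$ is a uniformly chosen subset of the given size, and $\pi_{ui}=1/(nm)$.

We measure error by

$$
\begin{aligned}
h^2(\tilde\gamma,\gamma)&=\sum_{u,i}\pi_{ui}\int\{f_{ui}^{1/2}(r,\tilde\gamma)-f_{ui}^{1/2}(r,\gamma)\}^2d\nu(r)\\
&=2-2\sum_{u,i}\pi_{ui}\int f_{ui}^{1/2}(r,\tilde\gamma)f_{ui}^{1/2}(r,\gamma)\,d\nu(r).
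\end{aligned}\tag{1}
$$

Under uniform sampling, with or without replacement, $\pi_{ui}=1/(nm)$ and $h$ is the metric of Bi et al. Case (a) also covers nonuniform and fixed designs, with the corresponding weights. Some link between the design and the metric is necessary, since the individual factors of users who are never sampled cannot be estimated. Such a link is implicit in the original application of Shen (1998).

The design enters only through the following classical inequality.

**Lemma 1.** *Under Assumption 2, for any fixed numbers $w_{ui}\ge0$,*

$$
E\prod_{(u,i)\in\Omega}w_{ui}\le\Big(\sum_{u,i}\pi_{ui}w_{ui}\Big)^{|\Omega|}.
$$

For $\epsilon>0$ and $\eta\ge0$, let $\mathcal E(\epsilon,\eta)$ be the event that some $\tilde\gamma\in\mathcal S(k)$ satisfies both

$$
h(\tilde\gamma,\gamma)\ge\epsilon\qquad\text{and}\qquad\mathcal L(\tilde\gamma)\le\mathcal L(\gamma)+\eta .
$$

This event contains $\{h(\hat\gamma,\gamma)\ge\epsilon\}$. The next lemma bounds its probability and is the core of the argument.

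**Lemma 2.** *Under Assumptions 1 and 2, for all $\epsilon>0$ and $\eta\ge0$,*

$$
P^*\{\mathcal E(\epsilon,\eta)\}\le\exp\left\{\Lambda+\frac{\eta+\lambda D(\gamma)-|\Omega|\epsilon^2}{2}\right\},
\qquad
\Lambda=d+d\log\left(1+\frac{16L^2\bar G|\Omega|}{n+m}\right).
$$

The main theorem follows by substitution. Write $\operatorname{Log}y=\max(1,\log y)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $k\le\kappa\sqrt{(n+m+N+M)K}$ for a constant $\kappa$. Set $C_0=3+\log(1+4L^2\bar G)$, $C=\{\max(16C_0,2\kappa)\}^{1/2}$, and*

$$
\epsilon_{|\Omega|}=C\,\frac{\sqrt{(n+m)K}}{|\Omega|^{1/2}}\left\{\operatorname{Log}\frac{|\Omega|}{\sqrt{nmK}}\right\}^{1/2}.
$$

*If $\epsilon\ge\epsilon_{|\Omega|}$ and $\lambda\le\epsilon^2/(2k)$, then*

$$
P^*\{h(\hat\gamma,\gamma)\ge\epsilon\}\le P^*\{\mathcal E(\epsilon,|\Omega|\epsilon^2/8)\}\le\exp(-|\Omega|\epsilon^2/8).
$$

Taking $\epsilon=\epsilon_{|\Omega|}$ gives Theorem 1 of Bi et al., with $c=1/8$ and with the factor 7 replaced by 1. Our formulation is reconstructed from their proofs, with the sampling condition and constants made explicit. The truncation of the logarithm keeps the rate meaningful for very small samples. It is inactive as soon as $|\Omega|\ge2(n+m)K$.

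Bi et al. also show that, in an exponential family, parameters with inaccurate entries $\tilde\theta_{ui}$ incur a larger loss. Theorem 1 yields an explicit version of this conclusion.

**Theorem 2.** *In addition to the conditions of Theorem 1, suppose that $f(r\mid\theta)=H(r)\exp\{\theta T(r)-A(\theta)\}$, and that $A''\ge\sigma^2>0$ on an interval containing $\mathcal S_\Theta(k)$. Let $\epsilon^2/2<\phi\le1$, and set*

$$
\Delta=\left\{-\frac8{\sigma^2}\log\left(1-\frac{\epsilon^2}{2\phi}\right)\right\}^{1/2}.
$$

*Outside an event of outer probability at most $\exp(-|\Omega|\epsilon^2/8)$, we have*

$$
\mathcal L(\tilde\gamma)-\mathcal L(\gamma)>|\Omega|\epsilon^2/8
$$

*for every $\tilde\gamma\in\mathcal S(k)$ such that $|\tilde\theta_{ui}-\theta_{ui}|\ge\Delta$ on a set of pairs of $\pi$-weight at least $\phi$.*

Since $A''(\theta)=\operatorname{Var}_\theta T$, a suitable $\sigma$ exists whenever $T$ is nondegenerate and the interval is compact and interior to the natural parameter space. The case $\phi=1$ corresponds to Theorem 2 of Bi et al. Applying the result to a parameter with no group effects corresponds to their Corollary 1.

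## 4 Discussion

The proof of Theorem 1 uses the conditions on $\lambda$ and $k$ only to obtain $\lambda D(\gamma)\le|\Omega|\epsilon^2/2$, and this inequality can replace them. In particular, the result also holds under the convention that the log-likelihood is averaged, $D(\gamma)\le k$, and $\lambda\le\epsilon^2/(2k)$. The theorem covers approximate minimizers whose loss is within $|\Omega|\epsilon^2/8$ of the infimum. It makes no claim about arbitrary stationary points of a fitting algorithm.

In the original proof, $\epsilon_{|\Omega|}$ is best in the sense of being the smallest solution of an entropy inequality. That proof gives no lower bound on the error, and we claim none. Indeed, Lemma 2 can give a faster rate for unbalanced matrices. Take $K=1$, $\lambda=0$ and $m=\lceil\log n\rceil$, with all entries observed and $L,\bar G$ fixed. Then $\epsilon_{|\Omega|}$ stays bounded away from zero, whereas Lemma 2 gives $h^2(\hat\gamma,\gamma)=O_P(m^{-1}\log m)$.

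## Appendix

### Proof of Lemma 1

In case (a), independence turns the left side into a product of $|\Omega|$ expectations whose average is $\sum\pi_{ui}w_{ui}$. The arithmetic–geometric mean inequality gives the claim.

Case (b) is Maclaurin's inequality, and we recall its standard proof. Among nonnegative arrays with a given sum that maximize the left side, use compactness to choose one with the least sum of squares. As a function of any two entries $y$ and $z$, the left side has the form $\alpha_0+\alpha_1(y+z)+\alpha_2yz$ with $\alpha_2\ge0$. If $y\ne z$, replacing both by their average does not decrease this value and strictly decreases the sum of squares. The chosen maximizer is therefore constant, and equality holds for a constant array. ∎

### Proof of Lemma 2

Let

$$
J=1+\left\lfloor\frac{16L^2\bar G|\Omega|}{n+m}\right\rfloor,\qquad \delta=\frac{16KL^2}{J},
$$

so that $|\Omega|\delta\bar G\le d$ and $(eJ)^d\le e^\Lambda$.

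For each parameter in $\mathcal S(k)$, the vectors $\mathbf p_u+\mathbf s_{v_u}$ and $\mathbf q_i+\mathbf t_{j_i}$ together form a point of $[-2L,2L]^d$. Divide this cube into $J^d$ cells of side $4L/J$. This sorts the nonrandom set $\{\tilde\gamma\in\mathcal S(k):h(\tilde\gamma,\gamma)\ge\epsilon\}$ into at most $J^d$ nonempty classes. Within a class, each inner product $\tilde\theta_{ui}$ varies by at most $2K(2L)(4L/J)=\delta$.

Fix a class and any member $\beta$ of it. Define

$$
Z_{ui}=\frac{f_{ui}^{1/2}(r_{ui},\beta)+\delta G(r_{ui})}{f_{ui}^{1/2}(r_{ui},\gamma)},
$$

whose denominator is almost surely positive. Let $w_{ui}$ be its mean when $r_{ui}$ has density $f_{ui}(\cdot,\gamma)$. By (1), Assumption 1 and $h(\beta,\gamma)\ge\epsilon$,

$$
\sum_{u,i}\pi_{ui}w_{ui}
=\sum_{u,i}\pi_{ui}\int\{f_{ui}^{1/2}(r,\beta)+\delta G(r)\}f_{ui}^{1/2}(r,\gamma)\,d\nu(r)
\le1-\frac{\epsilon^2}2+\delta\bar G .
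$$

Conditioning on $\Omega$, and then using Lemma 1 and $1+y\le e^y$, we obtain

$$
E\prod_{(u,i)\in\Omega}Z_{ui}=E\prod_{(u,i)\in\Omega}w_{ui}\le\exp(d-|\Omega|\epsilon^2/2).\tag{2}
$$

Suppose that some member $\tilde\gamma$ of the class has $\mathcal L(\tilde\gamma)\le\mathcal L(\gamma)+\eta$. Then Assumption 1 and $D(\tilde\gamma)\ge0$ give

$$
\prod_{(u,i)\in\Omega}Z_{ui}\ \ge\prod_{(u,i)\in\Omega}\frac{f_{ui}^{1/2}(r_{ui},\tilde\gamma)}{f_{ui}^{1/2}(r_{ui},\gamma)}\ \ge\ \exp\left\{-\frac{\eta+\lambda D(\gamma)}2\right\}.
$$

By (2) and Markov's inequality, this has outer probability at most $\exp[d+\{\eta+\lambda D(\gamma)-|\Omega|\epsilon^2\}/2]$. Summing over the at most $J^d$ classes proves the lemma. ∎

### Proof of Theorem 1

Since $h^2\le2$, we may assume $\epsilon^2\le2$. Put $x=\max(e,|\Omega|/\sqrt{nmK})$. The hypothesis $\epsilon\ge\epsilon_{|\Omega|}$ reads $|\Omega|\epsilon^2\ge C^2d\log x$, so $|\Omega|\ge C^2d/2\ge\max(1,\kappa)\,d$.

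Since $N\le n$, $M\le m$ and $d\ge2$, we have $k\le\kappa\sqrt{2d}\le\kappa d\le|\Omega|$. Hence

$$
\lambda D(\gamma)\le k\epsilon^2/2\le|\Omega|\epsilon^2/2 .
$$

Next, $4nm\le(n+m)^2$ and $|\Omega|\ge d$ imply

$$
x^2\ge\frac{4|\Omega|^2}{(n+m)^2K}\ge\frac{4|\Omega|}{n+m}.
$$

As $\log x\ge1$, it follows that

$$
\Lambda\le d+d\log\{(1+4L^2\bar G)x^2\}\le C_0\,d\log x\le|\Omega|\epsilon^2/16 .
$$

With $\eta=|\Omega|\epsilon^2/8$, the exponent in Lemma 2 is therefore at most

$$
\left(\frac1{16}+\frac1{16}+\frac14-\frac12\right)|\Omega|\epsilon^2=-\frac{|\Omega|\epsilon^2}8 .\qquad∎
$$

### Proof of Theorem 2

For $\theta,\tilde\theta\in\mathcal S_\Theta(k)$, direct integration and the convexity of $A(\theta)-\sigma^2\theta^2/2$ give

$$
\int f^{1/2}(r\mid\theta)f^{1/2}(r\mid\tilde\theta)\,d\nu(r)
=\exp\left\{A\Big(\frac{\theta+\tilde\theta}2\Big)-\frac{A(\theta)+A(\tilde\theta)}2\right\}
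\le e^{-\sigma^2(\theta-\tilde\theta)^2/8}.
$$

By (1), every $\tilde\gamma$ in the statement satisfies $h^2(\tilde\gamma,\gamma)\ge2\phi(1-e^{-\sigma^2\Delta^2/8})=\epsilon^2$. The claimed inequality therefore holds outside $\mathcal E(\epsilon,|\Omega|\epsilon^2/8)$, whose outer probability is bounded in Theorem 1. ∎

## References

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1034–1054.

Bi, X., Qu, A., Wang, J. and Shen, X. (2017). A group-specific recommender system. *Journal of the American Statistical Association*, 112, 1344–1353.

Birgé, L. (2006). The Brouwer Lecture 2005: Statistical estimation with model selection. arXiv:math/0605187.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23, 493–507.

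Ge, J., Tang, S., Fan, J. and Jin, C. (2023). On the provable advantage of unsupervised pretraining. arXiv:2303.01566.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15, 897–919.

Shen, X. (1998). On the method of penalization. *Statistica Sinica*, 8, 337–357.

Soni, A., Jain, S., Haupt, J. and Gonella, S. (2014). Noisy matrix completion under sparse factor models. arXiv:1411.0282.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics*, 20, 595–601.

Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23, 339–362.
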